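# The Weakest Stability Conditions for Lipschitz Two Time-Scale Stochastic Approximation with Exponentially Stable Fast Dynamics

Claude

*Autonomous unpublished manuscript*

***Abstract*— Two time-scale stochastic approximation is considered for locally Lipschitz dynamics, an exponentially stable fast ODE, square-summable step sizes and martingale-type noise. The step sizes are classified by a separation order $\mu\in(0,\infty]$. For each $\mu$, a condition on the slow ODE $\dot x=h(x)$ is obtained which is necessary and sufficient for all algorithms of the class to converge to the set of equilibria, almost surely on the event that they are bounded. For $\mu\le1$, the condition asks for Lyapunov functions which are Hölder continuous with exponent $2\mu/(1+\mu)$. For $\mu>1$, it asks for Lipschitz Lyapunov functions with $\nabla V^Th\le-\theta[\|\nabla V\|(\|\nabla V\|+\|h\|)]^{\mu/(\mu-1)}$. No two of these conditions are equivalent. The asymptotic trajectories and the limit sets which occur in each class are also identified. The Sard-type condition of earlier work, localized to balls, is shown to be necessary for analytic $h$ when $\mu>1$, but not for general $h$.**

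***Index Terms*— Two time-scale stochastic approximation, almost sure convergence, converse Lyapunov theorems, limit sets, Sard condition.**

## I. Introduction

Two time-scale stochastic approximation couples a slow recursion, with step sizes $\alpha_n$, to a fast one, with step sizes $\beta_n\gg\alpha_n$. It is the standard model of actor-critic learning [12]. Since the work of Borkar [8], such algorithms have been analyzed by replacing the fast variable with its equilibrium and studying the resulting slow ODE $\dot x=h(x)$. The basic question is how stable this ODE has to be.

A globally asymptotically stable point is assumed in [8], and also in recent work on boundedness and rates [14], [18]. This excludes most non-convex problems. Tadić [17] gave two alternatives. For general step sizes, he required a Lyapunov function together with a Sard-type condition on its values at the equilibria. For well-separated step sizes and an exponentially stable fast ODE, he required only a Lyapunov function with a Lipschitz gradient. He suggested that these conditions are probably the weakest possible.

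In this paper, the weakest conditions are determined for locally Lipschitz algorithms with an exponentially stable fast ODE, square-summable step sizes and the martingale-type noise of [17]. As in [17], all conclusions hold on the event that the states are bounded. The answer depends on the separation order $\mu$. For a monotone ratio $\alpha_n/\beta_n$, order $\mu<\infty$ means $\sum\alpha_n(\alpha_n/\beta_n)^\mu<\infty$, while order $\infty$ means only $\alpha_n/\beta_n\to0$. Each order has its own class of Lyapunov functions, which decides both convergence and the possible limit sets.

The reason is that the fast recursion disturbs the slow one in two ways. It lags behind its equilibrium by about $(\alpha_n/\beta_n)\|h\|$, and it fluctuates by about $\sqrt{\beta_n}$. It is shown that no larger disturbance occurs, and that every disturbance of this size is reproduced asymptotically by one fixed system under suitable deterministic step sizes. Almost sure convergence is thus equivalent to a deterministic robustness property of the slow ODE.

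Necessity always refers to a whole class of algorithms. The non-convergent algorithm constructed below has a Lipschitz, non-differentiable coupling, and its step sizes vary slowly but need not be monotone. Necessity is not claimed for smooth couplings or for one prescribed pair of step sizes.

The results are stated in Sections II – IV and proved in Sections V – VII.

## II. Algorithms and Their Trajectories

The algorithms have the form

$$x_{n+1}=x_n+\alpha_n\big(f(x_n,y_n)+u_{n+1}\big),\quad n\ge0, \tag{1}$$

$$y_{n+1}=y_n+\beta_n\big(g(x_n,y_n)+v_{n+1}\big),\quad n\ge0. \tag{2}$$

The states $x_n\in R^p$, $y_n\in R^q$ are adapted to a filtration $\{\mathcal F_n\}$, and $\alpha_n,\beta_n$ are positive reals. Let $w_n=(u_n,v_n)$, $t_n=\sum_{i<n}\alpha_i$ and

$$I_k=\{n:k\le t_n<k+1\},\qquad \delta_k=\max_{n\in I_k}\alpha_n/\beta_n,$$

with $\max\emptyset=0$. Let $\lambda_\rho=\inf\{n:\|(x_n,y_n)\|>\rho\}$ and $\mathcal E=\{\sup_n\|(x_n,y_n)\|<\infty\}$. For $\mu\in(0,\infty]$, a non-negative sequence is called *$\mu$-summable* if it tends to zero and, when $\mu<\infty$, its $\mu$-th powers are summable.

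The following assumptions are used.

**H1($\mu$):** $\sum\alpha_n=\infty$, $\sum\beta_n^2<\infty$, and $\{\delta_k\}$ is $\mu$-summable. Both $\alpha_{n+1}/\alpha_n$ and $\beta_{n+1}/\beta_n$ are $1+O(\beta_n)$.

**H2:** There are adapted processes such that

$$w_{n+1}=w_{1,n+1}+w_{2,n+1}+w_{3,n+1}-w_{3,n}$$

and, for every $\rho$, $E(w_{1,n+1}I_{\{\lambda_\rho>n\}}|\mathcal F_n)=0$ and

$$\sup_nE\Big(\big(\|w_{1,n+1}\|^2+\beta_n^{-2}\|w_{2,n+1}\|^2+\|w_{3,n+1}\|^2\big)I_{\{\lambda_\rho>n\}}\Big)<\infty.$$

**H3:** $f$, $g$ and $\psi:R^p\to R^q$ are locally Lipschitz. For each compact $Q$ there are $C,c>0$ such that the solution of $\dot Y=g(x,Y)$, $Y(0)=y$, satisfies

$$\|Y(t;x,y)-\psi(x)\|\le Ce^{-ct}\|y-\psi(x)\|,\quad (x,y)\in Q,\ t\ge0.$$

Let $h(x)=f(x,\psi(x))$ and $E_*=\{x:h(x)=0\}$. The local flow of $\dot x=h(x)$ is denoted by $\phi_t$, and an *arc* is a solution of this ODE on a compact time interval. An algorithm satisfying H1($\mu$), H2, H3 is said to be *of order $\mu$*.

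H1($\mu$) describes the separation of the time scales, a smaller $\mu$ meaning a stronger separation. Step sizes $(n+1)^{-a}$, $(n+1)^{-b}$ with $1/2<b<a\le1$ satisfy it if $\mu>(1-a)/(a-b)$. The two ratio conditions are used only to handle $w_{3,n}$. Without them, H1($\infty$) is the step size condition of [8].

H2 is the noise condition B2 of [17]. It contains martingale differences with locally bounded variance, and it is the form to which Markov noise is usually reduced by the Poisson equation.

H3 follows from B3 of [17], where $g$ is continuously differentiable and $\psi(x)$ is globally exponentially stable for each $x$. Indeed, $\nabla_yg(x,\psi(x))$ is then continuous and Hurwitz, and compactness gives uniform constants.

**Definition 1:** A *$\mu$-trajectory* is a bounded, locally Lipschitz curve $\gamma$ on a half-line such that

$$\|\dot\gamma(t)-h(\gamma(t))\|\le\epsilon(t)\|h(\gamma(t))\|+\sqrt{\epsilon(t)\kappa(t)} \tag{3}$$

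for almost all large $t$. Here $\log\epsilon$ and $\log\kappa$ are 1-Lipschitz, $\int^\infty\kappa<\infty$, $\epsilon(t)\to0$ and, when $\mu<\infty$, $\int^\infty\epsilon^\mu<\infty$.

For the converse results, a *test system* is attached to any locally Lipschitz $h$. Fix a smooth map $\Theta$ from $(0,\infty)$ into the closed unit ball of $R^p$ which satisfies $\Theta(2r)=\Theta(r)$ and whose range contains the $2p$ signed coordinate vectors. Put $\Phi(a,b)=\min\{a,b\}\Theta(a/b)$ for $a,b>0$, and $\Phi(a,b)=0$ if $ab=0$. Since $r\Theta'(r)$ is bounded, $\Phi$ is Lipschitz. For $y=(y',y'')\in R^p\times R^2$, let

$$f(x,y)=h(x)+\Phi(\|x-y'\|,\|h(x)\|)+\Phi(\|y''\|,1),\qquad g(x,y)=(x-y',-y''). \tag{4}$$

The noise is $u_{n+1}=0$, $v_{n+1}=(0,\sqrt2\,\xi_{n+1}o_n)$, where the $\xi_n$ are independent fair signs and $o_n$ is a unit vector orthogonal to $y_n''$, chosen as a measurable function of $y_n''$. Then H2 and H3 hold with $\psi(x)=(x,0)$, and the slow field is $h$.

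The asymptotic behavior of algorithms of order $\mu$ is described by the next theorem.

**Theorem 1:** Let $\mu\in(0,\infty]$.

(i) For every algorithm of order $\mu$, w.p.1 on $\mathcal E$, $\|y_n-\psi(x_n)\|\to0$ and there is a $\mu$-trajectory $\gamma$ with $\|x_n-\gamma(t_n)\|\to0$.

(ii) For every $\mu$-trajectory $\gamma$, there are step sizes satisfying H1($\mu$), an initial state and a number $T$ such that the test system is bounded and $\|x_n-\gamma(T+t_n)\|\to0$ on every sample path. The step sizes can be chosen so that $\alpha_{n+1}/\alpha_n$ and $\beta_{n+1}/\beta_n$ are $1+O(\alpha_n)$.

## III. Necessary and Sufficient Stability Conditions

Let $\nu=2\mu/(1+\mu)$ and, for $\mu>1$, $\mu^*=\mu/(\mu-1)$. For $\mu=\infty$, these are $\nu=2$ and $\mu^*=1$.

**Definition 2:** Let $\mathcal O\subset R^p$ be bounded and open. If $\mu\le1$, a *$\mu$-Lyapunov function* on $\mathcal O$ is a locally $\nu$-Hölder function which is non-increasing along every arc in $\mathcal O$. If $\mu>1$, it is a locally Lipschitz function $V$ such that, for some $\theta>0$,

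$$\nabla V^Th\le-\theta\big[\|\nabla V\|(\|\nabla V\|+\|h\|)\big]^{\mu^*}\quad\text{a.e. in }\mathcal O. \tag{5}$$

A non-empty compact set $K$ is *$\mu$-transitive* if it is positively invariant and every $\mu$-Lyapunov function on a neighborhood of $K$ is constant on $K$.

**Theorem 2:** Let $\mu\in(0,\infty]$. For every algorithm of order $\mu$, the limit set of $\{x_n\}$ is $\mu$-transitive w.p.1 on $\mathcal E$. Conversely, every $\mu$-transitive set is w.p.1 the limit set of $\{x_n\}$ for some bounded algorithm of order $\mu$ with slow field $h$.

The stability condition is the following.

**S($\mu$):** For every open ball $B$ and every non-constant arc in $B$, some $\mu$-Lyapunov function on $B$ is not constant along that arc.

**Theorem 3:** Let $h$ be locally Lipschitz and $\mu\in(0,\infty]$. The following are equivalent.

(i) Every algorithm of order $\mu$ with slow field $h$ satisfies $d(x_n,E_*)\to0$ w.p.1 on $\mathcal E$.

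(ii) S($\mu$) holds.

For $\mu<\infty$, they are also equivalent to:

(iii) Every open ball carries a $\mu$-Lyapunov function which strictly decreases along all non-constant arcs.

For $\mu=\infty$, they are also equivalent to:

(iv) For every open ball $B$ and $z\in B\setminus E_*$, there is an $\infty$-Lyapunov function $V$ on $B$ with Lipschitz gradient and $\nabla V(z)\ne0$.

For $\mu=\infty$, (5) consists of two classical requirements. The angle between $h$ and $-\nabla V$ must stay away from $\pi/2$, which controls the lag. Also, $-\nabla V^Th$ must dominate $\|\nabla V\|^2$, which controls the fluctuations. Inequalities of this kind are the sufficient conditions of pseudogradient methods [7], [15]. Theorem 3 shows that, with two time scales, they are forced.

## IV. Relation to the Lyapunov and Sard Conditions

The stability conditions B4 and A4 of [17] are, respectively:

**L:** There is a function $W$ with locally Lipschitz gradient such that $\nabla W^Th<0$ outside $E_*$.

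**LS:** L holds with a function for which $W(E_*)\cap W(E_*^c)$ has Lebesgue measure zero.

LS is said to hold *locally* if it holds on each open ball, with $W$ depending on the ball.

**Theorem 4:** Let $h$ be locally Lipschitz.

(i) L implies S(1), and local LS implies S($\infty$).

(ii) S($\infty$) holds if $h=-P\nabla J$, where $J$ is continuously differentiable, $P$ is continuous and $P+P^T$ is positive definite.

(iii) If $h$ is real analytic and $\mu>1$, or if $p\le2$ and $\mu=\infty$, then S($\mu$) is equivalent to local LS.

By Theorem 3, S($\mu$) becomes stronger as $\mu$ increases. The next theorem shows that it does so strictly.

**Theorem 5:** For each $\mu\in(0,\infty)$, there is a locally Lipschitz field on $R^2$ or $R^3$ which satisfies S($\mu$) and violates S($\tilde\mu$) for all $\tilde\mu>\mu$. There is also a locally Lipschitz gradient field on $R^3$ which satisfies S($\infty$) and violates local LS.

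For $\mu=1$, the example is $h(z_1,z_2)=(-z_2^2,z_1z_2)$. It satisfies L with $W=z_1$. Nevertheless, for every order above 1 there is an algorithm whose limit set is the entire closed unit disc.

These results settle the suggestion made in [17] for the classes considered here. For classical step sizes ($\mu=\infty$), local LS is the weakest condition for analytic fields and in dimensions one and two, but not in dimension three.

Condition L is not the weakest one under the step size assumption B1 of [17]. That assumption includes $\alpha_{n+1}/\alpha_n=1+O(\alpha_n)$, $\alpha_n=O(\beta_n^r)$ and $\sum\alpha_n^s<\infty$ with $1/r+2s\le3$. Hence

$$\sum_k\delta_k^{1/2}\le C\sum_n\alpha_n^{(3-1/r)/2}<\infty,$$

and B1 implies H1(1/2). A strict Lyapunov function which is merely $2/3$-Hölder therefore suffices in [17, Theorem 2], and by Theorem 5 this is strictly weaker than L.

The closest earlier description of limit sets is that of Benaïm and Hirsch [3], [4]. It allows all perturbations which tend to zero and leads to internally chain transitive sets, so it does not distinguish between step sizes. The duality used in Section VI is an established idea. For $\mu\le1$, it is the duality between strong chain recurrence and Lipschitz Lyapunov functions [6], [11], applied to the metric $\|x-x'\|^\nu$. For $\mu>1$, it adapts the least-action construction of weak KAM theory, where the connection with Sard's theorem [10] and the regularization of subsolutions [5] are known. The effect of non-smooth couplings on rates near a stable point is studied in [16]. The new ingredients are Theorem 1 and the resulting identification of the Lyapunov class which belongs to each separation order.

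## V. Proof of Theorem 1

All curves below are bounded. Changing $h$ outside a large ball, it is assumed to be globally Lipschitz with constant $L$. Then

$$e^{-Lt}\|h(z)\|\le\|h(\phi_tz)\|\le e^{Lt}\|h(z)\|,\quad t\ge0. \tag{6}$$

**Lemma 1:** Let $1/2\le T_{k+1}-T_k\le2$, let $\{z_k\}$ be bounded, and put $e_k=z_{k+1}-\phi_{T_{k+1}-T_k}(z_k)$. Suppose that, for large $k$,

$$\|e_k\|\le C\big(\epsilon_k\|h(z_k)\|+\sqrt{\epsilon_k\kappa_k}\big),$$

where $\{\epsilon_k\}$ is $\mu$-summable and $\{\kappa_k\}$ is summable. Then there is a $\mu$-trajectory with $\|\gamma(t)-\phi_{t-T_k}(z_k)\|\le\|e_k\|$ on $[T_k,T_{k+1}]$.

*Proof:* On this interval, let

$$\gamma(t)=\phi_{t-T_k}(z_k)+\frac{t-T_k}{T_{k+1}-T_k}\,e_k.$$

Then $\|\dot\gamma-h(\gamma)\|\le(2+L)\|e_k\|$. By (6), $\|h(z_k)\|\le e^{2L}(\|h(\gamma(t))\|+L\|e_k\|)$. Since $\epsilon_k\to0$, it follows for large $k$ that

$$\|e_k\|\le C'\big(\epsilon_k\|h(\gamma(t))\|+\sqrt{\epsilon_k\kappa_k}\big).$$

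Both sequences may be assumed positive. Take $\epsilon(t)=C''\sup_ke^{-|t-T_k|}\epsilon_k$ with $C''$ large, and define $\kappa(t)$ in the same way. These functions satisfy Definition 1. ∎

### A. Part (i)

*Step 1: the noise.* Let $\Gamma_n=\mathrm{diag}(\alpha_nI,\beta_nI)$. Starting from zero at a large index, define

$$Z_{n+1}=(1-\beta_n)Z_n+\Gamma_nw_{n+1},$$

and let $U_n$ be the first $p$ components of $Z_n$. For large $k$, let $n_k=\min I_k$ and $\eta_k=\max_{n\in I_k}\|\sum_{i=n_k}^n\alpha_iu_{i+1}\|$. It is first shown that, w.p.1 on $\mathcal E$,

$$Z_n\to0,\qquad\sum_n\beta_n\|Z_n\|^2<\infty,\qquad\sum_k\Big(\frac{\eta_k^2}{\delta_k}+\max_{n\in I_k}\|U_n\|^2\Big)<\infty. \tag{7}$$

Multiply each $w_{i,n+1}$ by $I_{\{\lambda_\rho>n\}}$, which changes nothing on $\{\lambda_\rho=\infty\}$. By H1($\mu$) and H2,

$$\Gamma_nw_{n+1}=\Gamma_n(w_{1,n+1}+r_{n+1})+\Gamma_{n+1}w_{3,n+1}-\Gamma_nw_{3,n}, \tag{8}$$

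where $E\|r_{n+1}\|^2=O(\beta_n^2)$. Thus $Z_n'=Z_n-\Gamma_nw_{3,n}$ satisfies

$$Z'_{n+1}=(1-\beta_n)Z'_n+\Gamma_n(w_{1,n+1}+r_{n+1}-\beta_nw_{3,n}).$$

This gives $E\|Z'_{n+1}\|^2\le(1-\beta_n)E\|Z'_n\|^2+C\beta_n^2$, so $\sum\beta_nE\|Z_n'\|^2<\infty$. The series of the forcing terms converges w.p.1, and Kronecker's lemma yields $Z_n'\to0$. As $\sum E\|\Gamma_nw_{3,n}\|^2<\infty$, the first two assertions of (7) follow.

Next, (8) and Doob's inequality give $E\eta_k^2\le C\delta_k^2\sum_{n\in I_k}\beta_n^2$. Summation by parts gives

$$\|U_n\|\le\|U_{n_k}\|\prod_{i=n_k}^{n-1}(1-\beta_i)+2\eta_k,\quad n_k\le n\le n_{k+1}.$$

For $n=n_{k+1}$, the product tends to zero as $k\to\infty$, because $\delta_k\to0$. This proves (7). From now on, a bounded sample path satisfying (7) is fixed.

*Step 2: the tracking error.* Let $(\hat x_n,\hat y_n)=(x_n,y_n)-Z_n$. Then

$$(\hat x_{n+1},\hat y_{n+1})=(\hat x_n,\hat y_n)+\big(\alpha_nf(x_n,y_n),\beta_ng(x_n,y_n)\big)+\beta_nZ_n. \tag{9}$$

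Apply H3 to a closed ball $Q$ containing the unit neighborhood of these points. Choose $T_0$ with $Ce^{-cT_0}\le1/2$, and put

$$N(x,y)=\int_0^{T_0}\|Y(t;x,y)-\psi(x)\|\,dt.$$

On $Q$, the function $N$ is Lipschitz and comparable to $\|y-\psi(x)\|$. For small $\beta$,

$$N(x,Y(\beta;x,y))\le N(x,y)-\beta\|y-\psi(x)\|/3.$$

Write $N_n=N(\hat x_n,\hat y_n)$ and $\hat h_n=\|h(\hat x_n)\|$. By (9),

$$\|\hat x_{n+1}-\hat x_n\|\le C\alpha_n(\hat h_n+N_n)+C\beta_n\|Z_n\|,$$

$$\|\hat y_{n+1}-Y(\beta_n;\hat x_n,\hat y_n)\|\le C\beta_n^2N_n+C\beta_n\|Z_n\|.$$

Since $\alpha_n=o(\beta_n)$, there are $c_1,C_1>0$ such that, for large $n$,

$$N_{n+1}\le(1-2c_1\beta_n)N_n+C_1\alpha_n\hat h_n+C_1\beta_n\|Z_n\|, \tag{10}$$

$$\hat h_{n+1}\ge\hat h_n-C_1\alpha_n(\hat h_n+N_n)-C_1\beta_n\|Z_n\|.$$

Inequality (10) implies $N_n\to0$, and so $\|y_n-\psi(x_n)\|\to0$. Once $2C_1\alpha_n\le c_1\beta_n$, subtraction gives

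$$N_{n+1}-\hat h_{n+1}\le(1-c_1\beta_n)(N_n-\hat h_n)+2C_1\beta_n\|Z_n\|. \tag{11}$$

For a large $m$, let $\zeta_m=N_m$ and $\zeta_{n+1}=(1-c_1\beta_n)\zeta_n+2C_1\beta_n\|Z_n\|$. By convexity, $\zeta_{n+1}^2\le(1-c_1\beta_n)\zeta_n^2+C\beta_n\|Z_n\|^2$, so $\sum\beta_n\zeta_n^2<\infty$. By (10) and (11), $l_n=(N_n-\zeta_n)^+$ satisfies

$$l_n\le\hat h_n,\qquad l_{n+1}\le(1-c_1\beta_n)l_n+C_1\alpha_n\hat h_n.$$

Summing over $I_k$ gives $\sum_{I_k}\beta_nl_n\le C\max_{I_k}\hat h_n$.

Now let $H_k=\max_{I_k}\|h(x_n)\|$ and

$$\kappa_k=\sum_{I_k}\beta_n(\zeta_n^2+\|Z_n\|^2)+\max_{I_k}\|U_n\|^2+\eta_k^2/\delta_k.$$

The sequence $\{\kappa_k\}$ is summable. Since $\|y_n-\psi(x_n)\|\le C(l_n+\zeta_n+\|Z_n\|)$ and $\alpha_n\le\delta_k\beta_n$ on $I_k$, the Cauchy–Schwarz inequality yields

$$\eta_k+\sum_{I_k}\alpha_n\|y_n-\psi(x_n)\|\le C\big(\delta_kH_k+\sqrt{\delta_k\kappa_k}\big). \tag{12}$$

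*Step 3: the slow states.* Let

$$D_k=\max_{n_k\le n\le n_{k+1}}\|x_n-\phi_{t_n-t_{n_k}}(x_{n_k})\|.$$

By (6), the local Euler errors along this arc sum to at most $C\sum_{I_k}\alpha_n^2\|h(x_{n_k})\|\le C\delta_kH_k$. Gronwall's inequality and (12) give $D_k\le C(\delta_kH_k+\sqrt{\delta_k\kappa_k})$. Also, $H_k\le C(\|h(x_{n_k})\|+D_k)$. Hence, for large $k$,

$$D_k\le C\big(\delta_k\|h(x_{n_k})\|+\sqrt{\delta_k\kappa_k}\big).$$

Lemma 1, with $T_k=t_{n_k}$ and $z_k=x_{n_k}$, completes the proof. ∎

### B. Part (ii)

A small $\tau>0$, depending only on $p$, $L$ and $\Theta$, is fixed first. Then $T$ is taken large. Constants written $C$ or $O(\cdot)$ are independent of $\tau$ and $T$, while $C_\tau$ may depend on $\tau$.

The step sizes are generated by two positive functions $a(t)$, $s(t)$, $t\ge T$, whose logarithms are $C_\tau$-Lipschitz:

$$a_n=a(T+t_n),\quad s_n=s(T+t_n),\quad\beta_n=s_n^2,\quad\alpha_n=a_n\beta_n.$$

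Take $x_0=\gamma(T)$, $y_0'=x_0-a_0h(x_0)$ and $\|y_0''\|=s_0$. By orthogonality,

$$\|y''_{n+1}\|^2=(1-\beta_n)^2\|y''_n\|^2+2\beta_n^2. \tag{13}$$

Thus $x_n$, $y_n'$ and $\|y_n''\|$ are deterministic.

*Step 1: the step sizes act as controls.* Suppose that $\sup a$ and $\sup s$ are small enough, depending on $\tau$. Put

$$M_n=a_n\|h(x_n)\|+s_n,\qquad e_n=x_n-y_n'-a_nh(x_n),\qquad b_n=\|y_n''\|^2/\beta_n-1.$$

It is shown by induction that $\|e_n\|\le\tau M_n$ and $|b_n|\le\tau$. Both quantities vanish for $n=0$.

If the bounds hold at $n$, then $f_n=f(x_n,y_n)$ satisfies $\|f_n-h(x_n)\|\le3M_n$ and $a_n\|f_n\|\le4M_n$. Consequently,

$$\|a_{n+1}h(x_{n+1})-a_nh(x_n)\|+|M_{n+1}-M_n|\le C_\tau\alpha_nM_n.$$

From (4),

$$e_{n+1}=(1-\beta_n)e_n+\alpha_n(f_n-h(x_n))-\big(a_{n+1}h(x_{n+1})-a_nh(x_n)\big).$$

Therefore $\|e_{n+1}\|\le(\tau-\tau\beta_n+C_\tau a_n\beta_n)M_n\le\tau M_{n+1}$. Similarly, (13) gives

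$$|b_{n+1}|\le(1-\beta_n)\tau+\beta_n^2+C_\tau a_n\beta_n\le\tau.$$

This completes the induction.

Let $X$ be the piecewise linear curve with $X(T+t_n)=x_n$. Within one step, $h(X)$ changes by at most $4L\beta_nM_n$, and $\log a$, $\log s$ change by at most $C_\tau\alpha_n$. Since $\Phi$ is Lipschitz, the two bounds just proved give

$$\dot X=h(X)+a\|h(X)\|\Theta(a)+s\Theta(s)+O\big(\tau(a\|h(X)\|+s)\big). \tag{14}$$

*Step 2: choice of the controls.* With $\epsilon,\kappa$ from (3), let

$$\bar a=\epsilon/\tau,\qquad\bar s=\sqrt{\epsilon\kappa}/\tau,\qquad m=\bar a\|h(\gamma)\|+\bar s.$$

These functions tend to zero. For large $T$, $\|\dot\gamma-h(\gamma)\|\le\tau m$ and $|\dot m|\le Cm$ a.e. on $[T,\infty)$. Let $T_j=T+j\tau$, $m_j=m(T_j)$, $\Delta=X-\gamma$ and $\Delta_j=\Delta(T_j)$.

The value $\Delta_j$ depends only on the controls up to time $T_j$. Choose a signed coordinate vector $\omega_j$ with $\omega_j^T\Delta_j\le-\|\Delta_j\|/\sqrt p$. Then choose

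$$a^{(j)}\in[\bar a(T_j),2\bar a(T_j)),\qquad s^{(j)}\in[\bar s(T_j),2\bar s(T_j))$$

with $\Theta(a^{(j)})=\Theta(s^{(j)})=\omega_j$. On $[T_j,T_j+\tau^2]$, move $\log a$ and $\log s$ linearly to $\log a^{(j)}$ and $\log s^{(j)}$, and keep them constant until $T_{j+1}$. For $j=0$, start at these values.

The controls are comparable to $\bar a$, $\bar s$, and their logarithms are $C\tau^{-2}$-Lipschitz. Hence Step 1 applies when $T$ is large.

*Step 3: tracking.* It is claimed that $\|\Delta_j\|\le\sqrt\tau\,m_j$ for all $j$. This is true for $j=0$. Assume it for some $j$.

By (14), $\|\dot\Delta\|\le C(\|\Delta\|+m_j)$ on $[T_j,T_{j+1}]$, so $\|\Delta\|\le C\sqrt\tau\,m_j$ there. On $[T_j+\tau^2,T_{j+1}]$, (14) becomes $\dot\Delta=m_j'\omega_j+O(\sqrt\tau\,m_j)$, where

$$m_j'=a^{(j)}\|h(\gamma(T_j))\|+s^{(j)}\in[m_j,2m_j].$$

Thus

$$\Delta_{j+1}=\Delta_j+\tau m_j'\omega_j+O(\tau^{3/2}m_j).$$

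If $\|\Delta_j\|\le\sqrt\tau\,m_j/2$, then $\|\Delta_{j+1}\|\le(\sqrt\tau/2+C\tau)m_j$. Otherwise $\tau m_j'\le\|\Delta_j\|/\sqrt p$ for small $\tau$, and expanding $\|\Delta_j+\tau m_j'\omega_j\|^2$ gives

$$\|\Delta_{j+1}\|\le\Big(\sqrt\tau-\frac{\tau}{2\sqrt p}+C\tau^{3/2}\Big)m_j.$$

Since $m_{j+1}\ge(1-C\tau)m_j$, both bounds are at most $\sqrt\tau\,m_{j+1}$ for small $\tau$. This proves the claim.

It follows that $X-\gamma\to0$. For large $T$, the curve $X$ stays where $h$ was not changed. By Step 1, $\{y_n\}$ is bounded.

It remains to check H1($\mu$). The times $t_n$ cannot accumulate, because $a$ and $s$ are positive and continuous. Also,

$$\sum_n\beta_n^2=\sum_n\alpha_n\frac{s_n^2}{a_n}\le C_\tau\int_T^\infty\kappa<\infty,\qquad\delta_k\le C_\tau\epsilon(T+k).$$

The ratios of consecutive step sizes are $1+O(C_\tau\alpha_n)$. ∎

## VI. Proofs of Theorems 2 and 3

Write $G(x,\pi)=\|\pi\|(\|\pi\|+\|h(x)\|)$. For $\mu>1$, the function $\pi^Th(x)+\theta G(x,\pi)^{\mu^*}$ is continuous, and convex in $\pi$. Hence (5) extends to every element of Clarke's generalized gradient $\partial V(x)$, which is the convex hull of the limits of nearby gradients. Along a Lipschitz curve, $dV(\gamma)/dt\in\partial V(\gamma)^T\dot\gamma$ a.e. (see [9] for both facts). In particular, $V$ is non-increasing along arcs.

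**Lemma 2:** If the limit set of a $\mu$-trajectory $\gamma$ lies in the domain of a $\mu$-Lyapunov function $V$, then $V(\gamma(t))$ converges.

*Proof:* For $1<\mu<\infty$, (3), (5) and Young's inequality give

$$\frac d{dt}V(\gamma)\le-\theta G^{\mu^*}+\epsilon G+\kappa\le C\epsilon^\mu+\kappa.$$

For $\mu=\infty$, the middle expression is at most $\kappa$ once $\epsilon\le\theta$.

For $\mu\le1$ and $0\le\sigma\le1$, Gronwall's inequality gives $\|\gamma(t+\sigma)-\phi_\sigma\gamma(t)\|\le C(\epsilon+\sqrt{\epsilon\kappa})(t)$. Here $\nu\ge\mu$ and $(\epsilon\kappa)^{\nu/2}\le\epsilon^\mu+\kappa$. Therefore

$$V(\gamma(t+\sigma))-V(\gamma(t))\le C(\epsilon^\mu+\kappa)(t)$$

for large $t$. In each case, $\limsup_{t\to\infty}\sup_{t'\ge t}[V(\gamma(t'))-V(\gamma(t))]\le0$. Since $V(\gamma)$ is eventually bounded, it converges. ∎

For the converse, *paths* of finite duration in a bounded open set $\mathcal O$ are given a *cost* as follows.

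- If $\mu\le1$, a path is a finite succession of arcs in $\mathcal O$ and instantaneous jumps between points of $\mathcal O$. A jump of length $r$ costs $r^\nu$.
- If $1<\mu<\infty$, a path is a Lipschitz curve in $\mathcal O$ together with bounded measurable $\epsilon,\kappa\ge0$ satisfying (3). Its cost is $\int(\epsilon^\mu+\kappa)$.
- If $\mu=\infty$, the definition is the same, except that $\epsilon$ is a prescribed positive constant and the cost is $\int\kappa$.

In all cases, arcs have cost zero and costs add under concatenation.

**Lemma 3:** Let $z,z'\in\mathcal O$, and suppose that $V(z')\le V(z)$ for every $\mu$-Lyapunov function on $\mathcal O$. Then there are paths in $\mathcal O$ from $z$ to $z'$ of arbitrarily small cost. For $\mu=\infty$, this holds for every prescribed $\epsilon$.

*Proof:* Let $V(x)$ be the smaller of 1 and the infimum of the costs of paths from $z$ to $x$. Since $V(z)=0$, it suffices to show that $V$ is a $\mu$-Lyapunov function. The increase of $V$ along any path is at most the cost of that path. For $\mu\le1$, this is all that is required.

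For $\mu>1$, a short segment traversed at unit speed costs at most a constant times its length. So $V$ is locally Lipschitz. Let $\pi=\nabla V(x)\ne0$ and $\kappa=\epsilon\|\pi\|^2/4$, where $\epsilon>0$ is constant. Starting at $x$, follow

$$\dot\gamma=h(\gamma)+\big(\epsilon\|h(\gamma)\|+\sqrt{\epsilon\kappa}\big)\pi/\|\pi\|$$

for a short time. Comparing the increase of $V$ with the cost gives

$$\pi^Th(x)\le\epsilon^\mu-\epsilon G(x,\pi)/4,$$

where the term $\epsilon^\mu$ is absent if $\mu=\infty$. In that case (5) follows directly. Otherwise, take $\epsilon=(G/8)^{1/(\mu-1)}$ to get $\pi^Th\le-(G/8)^{\mu^*}$. ∎

**Lemma 4:** Consider an infinite concatenation of paths in a bounded set, with summable costs and durations bounded away from zero. If $\mu=\infty$, let their prescribed constants tend to zero. Then some $\mu$-trajectory has the same limit set as the concatenation.

*Proof:* Let $z_k$ be a position at time $k$, and let $\kappa_k$ be the cost incurred in $[k,k+1]$. Then $\sum\kappa_k<\infty$. Let $D_k$ be the largest deviation from $\phi_{t-k}(z_k)$ on this interval.

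For $\mu\le1$, the jump lengths in $[k,k+1]$ sum to at most $\kappa_k^{1/\nu}$. So $D_k\le C\sqrt{\epsilon_k\kappa_k}$ with $\epsilon_k=\kappa_k^{1/\mu}$.

For $\mu>1$, put $\epsilon_k=\int_k^{k+1}\epsilon$. This sequence is $\mu$-summable, by Jensen's inequality when $\mu<\infty$. The Gronwall and Cauchy–Schwarz inequalities give

$$D_k\le C\big(\epsilon_k(\|h(z_k)\|+D_k)+\sqrt{\epsilon_k\kappa_k}\big),$$

and the term $C\epsilon_kD_k$ can be absorbed for large $k$.

In both cases $D_k\to0$ and Lemma 1 applies. ∎

*Proof of Theorem 2:* The limit set of a $\mu$-trajectory is positively invariant, because the right-hand side of (3) tends to zero. By Lemma 2, it is $\mu$-transitive. Theorem 1(i) gives the first assertion.

Let $K$ be $\mu$-transitive. Choose $z_j\in K$ so that every point of $K$ is a cluster point of $\{z_j\}$. From $z_j$, follow the flow for unit time. By Lemma 3, there is a path from $\phi_1(z_j)$ to $z_{j+1}$ in the $1/j$-neighborhood of $K$, with cost below $2^{-j}$ and, if $\mu=\infty$, with $\epsilon=1/j$. The concatenation has limit set $K$. Lemma 4 and Theorem 1(ii) give the second assertion. ∎

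*Proof of Theorem 3:* Under S($\mu$), a $\mu$-transitive set contains no non-constant arc, so it lies in $E_*$. By Theorem 2, (ii) implies (i).

If S($\mu$) fails, there are a ball $B$ and a non-constant arc in $B$ along which all $\mu$-Lyapunov functions on $B$ are constant. Lemma 3 gives paths in $B$ from the end of the arc to its beginning, with costs below $2^{-j}$ and, if $\mu=\infty$, with $\epsilon=1/j$. Alternate these paths with the arc. Lemma 4 and Theorem 1(ii) give a bounded algorithm whose limit set contains the arc. Thus (i) implies (ii).

Each of (iii) and (iv) clearly implies (ii). It remains to prove the converses.

Let $\mu<\infty$ and assume (ii). Parameterize the non-constant arcs in $B$ by their initial point $z$ and duration $t$. The sets $\{(z,t):V(\phi_tz)<V(z)\}$, with $V$ ranging over the $\mu$-Lyapunov functions on a larger ball, form an open cover. Select a countable subcover, given by $V_1,V_2,\dots$

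Multiply each $V_j$ by a small constant so that its supremum norm and its Hölder or Lipschitz constant on $B$ are at most 1. For $\mu>1$, multiplication by $\lambda\le1$ replaces $\theta$ in (5) by $\theta\lambda^{1-\mu^*}$, so $\theta=1$ can be arranged too. By convexity, $\sum2^{-j}V_j$ satisfies (iii).

Let $\mu=\infty$ and assume (ii). Take a small $\sigma>0$ and an $\infty$-Lyapunov function $V$ on a larger ball with $V(\phi_\sigma z)<V(z)$. The maps $\phi_t$, $0\le t\le\sigma$, are uniformly bi-Lipschitz, and $(D\phi_t)h=h\circ\phi_t$ a.e. By (6), the functions $V\circ\phi_t$ satisfy (5) near $\bar B$ with a common $\theta$. By convexity, so does

$$V_0=\sigma^{-1}\int_0^\sigma V\circ\phi_t\,dt.$$

Moreover, $\nabla V_0^Th=(V\circ\phi_\sigma-V)/\sigma$ a.e. Hence, for some $\eta>0$,

$$\nabla V_0(x)^Th(z)\le-\eta\quad\text{for a.e. }x\text{ near }z. \tag{15}$$

Extend $V_0$ from a neighborhood of $\bar B$ to a bounded Lipschitz function on $R^p$, and put

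$$V_1(x)=\min_{x'}\Big\{V_0(x')+\frac{\|x-x'\|^2}{2\lambda}\Big\},\qquad V_2(x)=\max_{x'}\Big\{V_1(x')-\frac{\|x-x'\|^2}{\lambda}\Big\}.$$

By the Lasry–Lions theorem [13], $V_2$ has a Lipschitz gradient. If $\pi=\nabla V_1(x)$, then $\pi\in\partial V_0(x-\lambda\pi)$, and $\|h(x)-h(x-\lambda\pi)\|\le L\lambda\|\pi\|$. The resulting error in (5) is at most $(1+\theta)L\lambda\|\pi\|^2$. For small $\lambda$, $V_1$ therefore satisfies (5) with $\theta/2$, and also (15), on slightly smaller neighborhoods. The same argument passes from $V_1$ to $V_2$, which proves (iv). ∎

## VII. Proofs of Theorems 4 and 5

For $\mu>1$, (5) implies $\theta\|\nabla V\|^{2\mu^*}\le\|\nabla V\|\|h\|$, that is, $\|\nabla V\|\le C\|h\|^{\nu-1}$. Thus, for every $\mu$, a $\mu$-Lyapunov function on a ball satisfies

$$|V(x)-V(x')|\le C\|x-x'\|^\nu \tag{16}$$

on compact subsets of $E_*$ in that ball. If $\mu>1$, then $\nu>1$, and $V$ is constant along every smooth curve of equilibria.

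*Proof of Theorem 4:* The first assertion of (i) follows by taking $V=W$, and (ii) follows by taking $V=J$.

Assume local LS, and take $W$ on a ball containing $\bar B$. Along a non-constant arc in $B$, the values of $W$ fill an interval. Some interior value $l$ lies outside the compact set $W(E_*\cap\bar B)$. Let $\chi$ be smooth and non-decreasing, with $\chi'(l)>0$ and with the support of $\chi'$ disjoint from that set. On $\bar B\cap W^{-1}(\operatorname{supp}\chi')$, the function $\nabla W^Th$ is bounded above by a negative constant. Hence $\chi(W)$ satisfies (5) with $\mu^*=1$, and it is not constant along the arc. This proves (i), and with it one direction of (iii).

For the other direction, first assume S($\infty$). Cover $B\setminus E_*$ by countably many sets $\{\nabla V_j\ne0\}$, with $V_j$ as in Theorem 3(iv). A sum $W$ of these functions with small positive weights has a Lipschitz gradient. By (5), $\nabla W^Th<0$ outside $E_*$ and $\nabla W=0$ on $E_*$.

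If $h$ is analytic, $E_*\cap B$ is a countable union of connected smooth manifolds, so $W(E_*\cap B)$ is countable. If $p\le2$, then $W(E_*\cap B)$ is null, because a function of at most two variables with Lipschitz gradient has a null set of critical values [2]. In both cases local LS holds.

Finally, let $h$ be analytic and assume S($\mu$) with $1<\mu<\infty$. By (16), the function in Theorem 3(iii) takes countably many values on $E_*$. By [3, Theorem 5.7 and Proposition 6.4], the limit set of a bounded curve with $\dot\gamma-h(\gamma)\to0$ consists of equilibria whenever a continuous strict Lyapunov function maps the equilibria to a set with empty interior. Hence all $\infty$-trajectories approach $E_*$. Theorems 1 and 3 give S($\infty$), and the previous case applies. ∎

*Proof of Theorem 5:* Three constructions are used.

*Case $\mu<1$.* Let $K\subset[0,\pi]$ be a self-similar Cantor set of dimension $\nu$, and let $F:[0,2\pi]\to[0,1]$ be its Cantor function, which is $\nu$-Hölder. In polar coordinates, take $\dot r=0$ and $\dot\vartheta=d(\vartheta,K)$, with the distance measured on the circle. This field is Lipschitz. The function $r(F(\vartheta)-\vartheta/2\pi)$ is locally $\nu$-Hölder and strictly decreases along non-constant arcs. So S($\mu$) holds.

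Let $V$ be a $\tilde\mu$-Lyapunov function on a ball containing the unit circle, with $\tilde\mu>\mu$. Regard its restriction to the circle as a periodic function of $\vartheta$. By (16), $V(K)$ is null. If $V(\vartheta_1)<V(\vartheta_2)$ for some $\vartheta_1<\vartheta_2$, choose an intermediate level outside $V(K)$. Its last crossing before $\vartheta_2$ lies in a gap of $K$, where $V$ is non-increasing, which is a contradiction. Hence $V$ is constant on the circle, and S($\tilde\mu$) fails.

*Case $\mu=1$.* The field $(-z_2^2,z_1z_2)$ satisfies L, and so S(1). Its non-constant orbits are semicircles centered at the origin, with both ends on the line of equilibria $z_2=0$. By (16), for $\tilde\mu>1$, every $\tilde\mu$-Lyapunov function on a centered disc is constant on that line, and therefore on the disc. So the closed unit disc is $\tilde\mu$-transitive, and S($\tilde\mu$) fails.

*Case $1<\mu\le\infty$.* The construction follows Whitney [19]. Since $1<\nu<3$, Assouad's generalized Koch curve [1] gives a map $\Gamma:[0,1]\to R^3$ such that $\|\Gamma(s)-\Gamma(t)\|^\nu$ is comparable to $|s-t|$. Let $K=\Gamma([0,1])$ and $d_K=d(\cdot,K)$. Extension by a Whitney partition of unity gives a function $J$, smooth outside $K$, with $J(\Gamma(s))=s$ and

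$$\|\nabla J\|\le Cd_K^{\nu-1},\qquad\|\nabla^2J\|\le Cd_K^{\nu-2} \tag{17}$$

on bounded subsets of $R^3\setminus K$. Compose $J$ with a smooth function so that $J=0$ near $\Gamma(0)$ and $J=1$ near $\Gamma(1)$. This preserves (17).

The complement of $K$ is connected and dense. Hence there is a smooth embedded curve $\Sigma$ whose endpoints lie on $K$, in the interiors of $\{J=0\}$ and $\{J=1\}$, and which otherwise avoids $K$. Choose a smooth function on $\Sigma$ which equals 0 on an initial piece, equals 1 on a final piece, and has positive derivative in between. Extend it to a thin tube by nearest-point projection, and blend it with $J$ by a cutoff equal to 1 near $\Sigma$. The two functions agree near the endpoints, so $J$ is unchanged near $K$ and (17) still holds.

Let $h=-d_K^{2-\nu}\nabla J$ outside $K$, and $h=0$ on $K$. By (17), $h$ is locally Lipschitz. Along $\Sigma$, it is tangent to $\Sigma$. Thus $\Sigma$ consists of one non-constant orbit and two smooth curves of equilibria joining the ends of that orbit to $K$.

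Since $(\nu-1)(2\mu^*-2)=2-\nu$, (17) gives

$$\|\nabla J\|^{2\mu^*}\le C\|\nabla J\|\|h\|=-C\nabla J^Th$$

on bounded sets. The term $(\|\nabla J\|\|h\|)^{\mu^*}$ obeys the same bound. Hence $J$ satisfies (5) on every ball. It strictly decreases along non-constant arcs, so S($\mu$) holds.

If $\tilde\mu>\mu$, then (16) makes every $\tilde\mu$-Lyapunov function on a large ball constant on $K$ and on the two curves of equilibria. Such a function is then constant along the orbit in $\Sigma$. Hence S($\tilde\mu$) fails.

If $\mu=\infty$, then $h=-\nabla J$. Any $W$ satisfying L on a large ball takes an interval of values along the orbit in $\Sigma$. It takes all these values again on the connected set of equilibria joining the ends of the orbit. Hence local LS fails. ∎
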